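# A Short Proof of the Ziggurat Minimax Theorem for Cauchy Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Z=\theta+V$ be a single measurement, with $\theta\in\{0,\pm1,\dots,\pm n\}$, standard Cauchy noise $V$, and zero-one loss. McKendall and Mintz showed that a non-monotonic step function, the ziggurat rule, is admissible and minimax, provided that its steps solve certain equalizer equations and occur in the right order. This article derives their theorem from the sign of one quadratic polynomial. A change of variable then shows that the order is always right, as they conjectured. The steps, the minimax risk, and a least-favorable prior are given explicitly in terms of the root of one scalar equation.

## 1 Introduction

This article concerns minimax estimation of a discrete location parameter in standard Cauchy noise under zero-one loss. It gives a short, self-contained proof of the main theorem (theorem 1) of [McKendall and Mintz, 1990], and it removes that theorem's ordering hypothesis.

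For noise with a monotone likelihood ratio, problems of this kind have monotonic minimax rules [Zeytinoglu and Mintz, 1984], [McKendall, 1990]. Cauchy noise lacks this property, and the ziggurat rule rises from $0$ to $n$ and then returns to $0$ as the measurement grows. The report [McKendall and Mintz, 1990] reaches its theorem through four propositions and refers to the dissertation [McKendall, 1990] for the proofs. I know of no other proof. I have not seen the dissertation, so I cannot compare the two arguments line by line. No result from either work is assumed here.

The proof compares only neighboring parameter values. The value $i$ is more probable than $i-1$ on an interval, and these intervals are nested. Nesting identifies the Bayes rule and gives its risk. This is the argument familiar from monotone likelihood ratios [Karlin and Rubin, 1956], with intervals in place of half-lines. The final step, from a Bayes equalizer rule to a minimax rule, is classical [Ferguson, 1967]. The rule, the prior, the equalizer equations, and the maps $\mu_i$ below are due to McKendall and Mintz.

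Section 2 contains the whole proof of their theorem. Section 3, which section 2 does not need, proves their ordering conjecture and solves their equations. I have not found the results of that section elsewhere, apart from existence, uniqueness, the order $x_1<\dots<x_n$, and the bound $R^*<2F(-\frac12)$, which their report states.

## 2 Cauchy Noise Distribution

This section proves the minimax theorem. Section 2.1 has the one calculation that the proof needs, and section 2.2 defines the rule. Sections 2.3 and 2.4 show that the rule is Bayes and has constant risk. Section 2.5 draws the conclusions.

**Notation** Fix $n\ge1$, and let $\Theta_n:=\{0,\pm1,\dots,\pm n\}$. A decision rule $\delta$ may be randomized; it chooses $j\in\Theta_n$ with probability $\delta(j|z)$ when $Z=z$. Its risk $R(\theta,\delta)$ is its probability of error under $\theta$. Its Bayes risk against a prior $\lambda$ is $r(\lambda,\delta):=\sum_\theta\lambda(\theta)R(\theta,\delta)$. A prior is *least favorable* if it maximizes $\inf_\delta r(\lambda,\delta)$. An *equalizer rule* is one whose risk does not depend on $\theta$.

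### 2.1 Cauchy Distribution

Let $F(z):=\frac12+\frac1\pi\arctan z$. Under $\theta=j$, the measurement has distribution $P_j$ and density $f_j(z):=1/[\pi(1+(z-j)^2)]$.

**Notation** For an integer $i$ and $x>m_i$,
$$v:=\tfrac12\sqrt5,\qquad m_i:=i-\tfrac12,\qquad \xi_i:=(m_i,\,m_i+v),\qquad \mu_i(x):=m_i+\frac{v^2}{x-m_i}.$$

Measured from the midpoint $m_i$, two neighboring densities are
$$f_{i-1}(m_i+t)=\frac1{\pi(t^2+t+v^2)},\qquad f_i(m_i+t)=\frac1{\pi(t^2-t+v^2)}.\tag{1}$$

**Lemma 1** *Let $x\in\xi_i$ and $\rho:=f_i(x)/f_{i-1}(x)$. Then $f_i-\rho f_{i-1}$ is positive on $(x,\mu_i(x))$ and negative outside $[x,\mu_i(x)]$.*

*Proof.* Write $x=m_i+s$, where $0<s<v$. By (1), $\rho>1$, and $f_i-\rho f_{i-1}$ has at $m_i+t$ the sign of
$$(1-\rho)t^2+(1+\rho)t+(1-\rho)v^2.$$
This quadratic is concave and vanishes at $s$. Its roots have product $v^2$, so the other root is $v^2/s>s$. □

### 2.2 Ziggurat Decision Rule

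Let $x_i\in\xi_i$ for $1\le i\le n$.

**Definition: partition condition** The points $x_i$ satisfy the partition condition if
$$0<x_1<\dots<x_n<\mu_n(x_n)<\dots<\mu_1(x_1).\tag{P}$$
The intervals $I_i:=[x_i,\mu_i(x_i))$ are then nested: $I_1\supset\dots\supset I_n$.

**Definition: ziggurat rule** Assume (P). For $z\ge0$, let $\delta^*(z)$ be the number of intervals $I_i$ that contain $z$. For $z<0$, let $\delta^*(z):=-\delta^*(-z)$.

This is the rule of McKendall and Mintz for the partition with $x_{2n+1-i}=\mu_i(x_i)$.

**Definition: associated prior** Let $\rho(i):=f_i(x_i)/f_{i-1}(x_i)$. The associated prior is the probability function on $\Theta_n$ with
$$\pi^*(\pm i)=\frac{\pi^*(0)}{\rho(1)\cdots\rho(i)},\qquad 1\le i\le n.$$

**Definition: ziggurat-equalizer equations** Let
$$g_i(x):=F(x-i)+F(i-\mu_i(x)),\qquad h_i(x):=F(\mu_{i+1}(x)-i)-F(x-i).$$
The ziggurat-equalizer equations are
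$$2h_0(x_1)=g_i(x_i)+h_i(x_{i+1})=g_n(x_n),\qquad 1\le i<n.\tag{E}$$
For $n=1$, they read $2h_0(x_1)=g_1(x_1)$. Their common value is denoted $R^*$.

**Remark** My copy of [McKendall and Mintz, 1990] has a plus sign between the two terms of $h_i$. This is a misprint: it gives $2h_0(x_1)>2>g_n(x_n)$, so that (E) has no solution. The risk formula and the numerical examples of the report agree with the minus sign.

### 2.3 Bayes Rule

Proposition 1 shows that $\delta^*$ chooses the parameter value of largest posterior probability.

**Proposition 1** *Assume (P), and let $p_j(z):=\pi^*(j)f_j(z)$. For all but finitely many $z$, the unique maximizer of $p_j(z)$ over $j\in\Theta_n$ is $\delta^*(z)$.*

*Proof.* By symmetry, take $z>0$. Exclude the endpoints of the intervals $I_i$, and let $k:=\delta^*(z)$. By nesting, $z\in I_i$ exactly when $i\le k$. Since $p_i-p_{i-1}=\pi^*(i)\,(f_i-\rho(i)f_{i-1})$, lemma 1 gives
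$$p_0(z)<\dots<p_k(z)>\dots>p_n(z).$$
Also $p_{-j}(z)<p_j(z)$ for $j\ge1$, because $\pi^*$ is even and $z$ is nearer to $j$ than to $-j$. □

### 2.4 Equalizer Rule

Proposition 2 identifies the members of (E) as the risks of $\delta^*$.

**Proposition 2** *Assume (P) and (E). Then $R(\theta,\delta^*)=R^*$ for all $\theta\in\Theta_n$.*

*Proof.* By definition, $g_i(x_i)=1-P_i(I_i)$ and $h_i(x_{i+1})=P_i(I_{i+1})$. The rule differs from $0$ on $I_1\cup(-I_1)$, equals $i$ on $I_i\setminus I_{i+1}$ for $1\le i<n$, and equals $n$ on $I_n$. Its risks at $0$, at $i$, and at $n$ are therefore $2h_0(x_1)$, $g_i(x_i)+h_i(x_{i+1})$, and $g_n(x_n)$. The risk is even in $\theta$. □

### 2.5 Minimax Rule

Theorem 1 is the theorem of McKendall and Mintz, with uniqueness added in item 3.

**Theorem 1** *Let $x_i\in\xi_i$, $1\le i\le n$, satisfy (E) and (P). Then:*

1. *$\delta^*$ is Bayes against $\pi^*$.*
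2. *$\delta^*$ is an equalizer rule.*
3. *$\delta^*$ is minimax, and every minimax rule equals $\delta^*$ almost everywhere.*
4. *$\delta^*$ is admissible.*
5. *$\pi^*$ is least favorable.*

*Proof.* Item 2 is proposition 2. For any rule $\delta$, propositions 1 and 2 give
$$r(\pi^*,\delta)=1-\int\sum_j\delta(j|z)\,p_j(z)\,dz\ \ge\ 1-\int\max_jp_j(z)\,dz=r(\pi^*,\delta^*)=R^*,$$
with equality only if $\delta=\delta^*$ almost everywhere. This proves item 1. It also shows that a rule whose risk never exceeds $R^*$ equals $\delta^*$ almost everywhere, and so has constant risk $R^*$. Items 3 and 4 follow. Finally, every prior $\lambda$ satisfies
$$\inf_\delta r(\lambda,\delta)\le r(\lambda,\delta^*)=R^*=\inf_\delta r(\pi^*,\delta),$$
which is item 5. □

## 3 Ziggurat-Equalizer Equations

This section shows that the hypotheses of theorem 1 can be met for every $n$. Section 3.1 gives an invariance of the maps $\mu_i$, and section 3.2 uses it to deduce (P) from (E). Sections 3.3 and 3.4 compute the points $x_i$ and the prior. Section 3.5 collects the results.

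### 3.1 Invariance

McKendall and Mintz chose $\mu_i$ so that it preserves the ratio $f_i/f_{i-1}$. It also preserves each of the distributions $P_{i-1}$ and $P_i$. This is an instance of the Möbius equivariance of the Cauchy family, for which see [McCullagh, 1996].

**Notation** $a:=F(-\frac12)$, so that $a<\frac12$.

**Lemma 2** *For every integer $i$ and every $x>m_i$,*
$$F(x-i)+F(\mu_i(x)-i)=1+a,\qquad F(x-i+1)+F(\mu_i(x)-i+1)=2-a.$$

*Proof.* The identity
$$\frac{v^2/t^2}{(v^2/t)^2\pm v^2/t+v^2}=\frac1{t^2\pm t+v^2}$$
and (1) give $f_j(x)+f_j(\mu_i(x))\,\mu_i'(x)=0$ for $j=i-1$ and $j=i$. Both sums are therefore constant on $(m_i,\infty)$. Evaluate them by letting $x\downarrow m_i$, so that $\mu_i(x)\to\infty$. □

### 3.2 Partition

Proposition 3 proves the conjecture stated at the end of section 2.7 of [McKendall and Mintz, 1990].

**Proposition 3** *If $x_i\in\xi_i$, $1\le i\le n$, satisfy (E), then they satisfy (P).*

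*Proof.* By lemma 2,
$$g_i(x)=2F(x-i)-a,\qquad h_i(x)=2-a-2F(x-i).\tag{2}$$
Since $x_1>\frac12$, it follows that $R^*=2h_0(x_1)=4F(-x_1)-2a<2a$. For $1\le i<n$, define
$$A:=F(x_{i+1}-i)-F(x_i-i),\qquad B:=F(\mu_i(x_i)-i)-F(\mu_{i+1}(x_{i+1})-i).$$
The equations (E) give $A+B=1-R^*$, and lemma 2 gives $A-B=1-2a>0$. Hence
$$A>B=a-\tfrac12R^*>0.$$
Thus $x_i<x_{i+1}$ and $\mu_{i+1}(x_{i+1})<\mu_i(x_i)$. The remaining inequalities, $0<x_1$ and $x_n<\mu_n(x_n)$, hold because $x_1\in\xi_1$ and $x_n\in\xi_n$. □

### 3.3 Solution

Proposition 4 reduces the $n$ equations (E) to one.

**Notation** Let $\beta$ be the root in $(0,\frac\pi2)$ of
$$(2n+1)\beta+\arctan(\sqrt5\,\tan\beta)=\pi.\tag{3}$$
There is exactly one root, since the left side increases continuously from $0$ to $(n+1)\pi$. Let
$$\alpha:=(n+\tfrac12)\beta,\qquad w:=v\cot\alpha.$$
By (3), $\frac\pi4<\alpha<\frac\pi2$ and $\cot2\alpha=-(\cot\beta)/(2v)$. Since $v^2-w^2=vw(\tan\alpha-\cot\alpha)=-2vw\cot2\alpha$,
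$$K:=v^2-w^2=w\cot\beta.\tag{4}$$

**Proposition 4** *The equations (E) have exactly one solution with $x_i\in\xi_i$ for all $i$. It is*
$$x_i=i-\tfrac12+w\tan\big((i-\tfrac12)\beta\big),\qquad1\le i\le n,\tag{5}$$
*and its common value is $R^*=2F(\frac34-w^2)-2a$.*

*Proof.* Let $t_i:=w\tan((i-\frac12)\beta)$ for $0\le i\le n+1$. Then $t_0=-t_1$ and $0<t_1<\dots<t_{n+1}=v$. In particular, the points (5) satisfy $x_i\in\xi_i$.

For $0\le i\le n$, the subtraction formula for the tangent gives $w^2+t_it_{i+1}=K(t_{i+1}-t_i)$. Adding $v^2-w^2=K$ yields
$$v^2+t_it_{i+1}=K(1+t_{i+1}-t_i).$$
Let $A_i:=F(t_{i+1}+\frac12)-F(t_i-\frac12)$, which lies in $(0,1)$. Then
$$\cot(\pi A_i)=\frac{1+(t_{i+1}+\frac12)(t_i-\frac12)}{1+t_{i+1}-t_i}=\frac{v^2+t_it_{i+1}}{1+t_{i+1}-t_i}-\frac12=K-\frac12.$$
Hence $A_i=1-F(K-\frac12)$ for every $i$. By (2),
$$\begin{aligned}2h_0(x_1)&=2(1-a-A_0),\\ g_i(x_i)+h_i(x_{i+1})&=2(1-a-A_i),\qquad 1\le i<n,\\ g_n(x_n)&=2(1-a-A_n).\end{aligned}$$
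The first line uses $t_0=-t_1$. The last uses $2F(v+\frac12)=2-a$, which is the second identity of lemma 2 at the fixed point $m_i+v$ of $\mu_i$. So (E) holds, with common value $2F(K-\frac12)-2a$, and $K-\frac12=\frac34-w^2$.

By proposition 3 and theorem 1, any two solutions with $x_i\in\xi_i$ give ziggurat rules that agree almost everywhere. These rules have the same steps, so the solutions coincide. □

### 3.4 Least-Favorable Prior

Proposition 5 shows that the associated prior is a raised cosine.

**Proposition 5** *For the points (5), $\pi^*(j)$ is proportional to*
$$q_j:=\sqrt{1+4\sin^2\beta}+\cos2j\beta,\qquad j\in\Theta_n.$$

*Proof.* Fix $1\le i\le n$, and let $\psi:=(i-\frac12)\beta$ and $t:=w\tan\psi$. By (4),
$$2\cos^2\!\psi\,(t^2\pm t+v^2)=v^2+w^2+K\cos2\psi\pm w\sin2\psi=\frac{w}{\sin\beta}\,\big(c+\cos(2\psi\mp\beta)\big),$$
where $c:=(v^2+w^2)(\sin\beta)/w>0$. Since $(v^2+w^2)^2=K^2+5w^2$,
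$$c^2=\cos^2\beta+5\sin^2\beta=1+4\sin^2\beta.$$
Now $2\psi-\beta=2(i-1)\beta$ and $2\psi+\beta=2i\beta$, so (1) gives $\rho(i)=q_{i-1}/q_i$. The sequence $q_j$ is even, and the claim follows. □

**Remark** The formula recalls the squared-cosine prior of [Bickel, 1981], which is asymptotically least favorable for a bounded normal mean under squared-error loss. That result is not used here.

### 3.5 Explicit Minimax Rule

Theorem 2 combines theorem 1 with propositions 3, 4, and 5.

**Theorem 2** *Let $n\ge1$, and consider estimation of $\theta\in\Theta_n$ under zero-one loss from one measurement with standard Cauchy noise. Let $\beta$ solve (3). Then the points (5) satisfy (E) and (P), and all five conclusions of theorem 1 hold for them. The minimax risk is $2F(\frac34-w^2)-2F(-\frac12)$, and the prior proportional to $\sqrt{1+4\sin^2\beta}+\cos2j\beta$ is least favorable.*

**Example 3.1** For $n=2$, equation (3) gives $\beta\approx0.4608$. The steps are $x_1\approx0.617$ and $x_2\approx1.912$. The prior assigns about $0.280$ to $0$, about $0.232$ to each of $\pm1$, and about $0.128$ to each of $\pm2$. □

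**Example 3.2** For $n=3$, equation (3) gives $\beta\approx0.3508$. The steps are $x_1\approx0.571$, $x_2\approx1.732$, and $x_3\approx2.980$, and the minimax risk is about $0.635$. □

Both examples agree with the values that McKendall and Mintz obtained numerically.
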